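# A Short Proof of Linear Convergence of Sinkhorn's Algorithm for Generalized Static Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized static Schrödinger bridge (SSB) minimizes a strictly convex divergence over matrices with prescribed weighted row and column sums. Choudhary and Lyu (2025) proved that the associated Sinkhorn algorithm converges linearly with an explicit rate, eventually from any starting point and immediately from a good one. We derive both statements from two short lemmas. The first compares an update with one explicit test vector and shows that it shrinks the span of the error, however large the error is. This replaces both the non-expansion lemma and the general convergence theorem used in the original proof. The second, adapted from an argument of Both, contracts the dual gap by two applications of Taylor's formula. The proof is self-contained. It also gives a better rate and an explicit bound on the iteration at which that rate begins.

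## 1. Introduction

Let $\mathbf W$ be a positive $m\times n$ matrix and let $f$ be a strictly convex function. Let $(\mathbf r,\mathbf c)\in\mathbb R^m\times\mathbb R^n$ be a *margin*, that is, a pair of vectors with equal sums. The *generalized SSB* is

$$
\mathbf Z^{\mathbf r,\mathbf c}:=\operatorname*{argmin}_{\mathbf X\in\mathcal T_{\mathbf W}(\mathbf r,\mathbf c)}\ \sum_{i,j}W_{ij}f(X_{ij}), \tag{1}
$$

where $\mathcal T_{\mathbf W}(\mathbf r,\mathbf c)$ consists of the real matrices with $\sum_jW_{ij}X_{ij}=r_i$ and $\sum_iW_{ij}X_{ij}=c_j$ for all $i,j$. The choice $f(x)=x\log x$ covers matrix scaling and entropic optimal transport. Other choices describe the typical shape of contingency tables and of random matrices with given margins (Lyu & Mukherjee, 2024).

Write $\psi(y)=\sup_x(xy-f(x))$, and let $\boldsymbol\alpha\oplus\boldsymbol\beta$ be the matrix with entries $\boldsymbol\alpha(i)+\boldsymbol\beta(j)$. A *potential* is a solution $(\boldsymbol\alpha,\boldsymbol\beta)$ of the *Schrödinger system*

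$$
\psi'(\boldsymbol\alpha\oplus\boldsymbol\beta)\in\mathcal T_{\mathbf W}(\mathbf r,\mathbf c), \tag{2}
$$

where $\psi'$ acts entrywise. Starting from $\boldsymbol\alpha_0$, the *generalized Sinkhorn algorithm* enforces the column and row equations in turn:

$$
\begin{cases}
\boldsymbol\beta_k(j)\ \text{ solves }\ \sum_iW_{ij}\,\psi'(\boldsymbol\alpha_{k-1}(i)+\beta)=c_j, & 1\le j\le n,\\[2pt]
\boldsymbol\alpha_k(i)\ \text{ solves }\ \sum_jW_{ij}\,\psi'(\alpha+\boldsymbol\beta_k(j))=r_i, & 1\le i\le m.
\end{cases} \tag{3}
$$

The main theorem of Choudhary & Lyu (2025, Thm. 2.6) gives a linear convergence rate for (3). Our aim is to prove that theorem, under the same hypotheses, by a simpler argument.

### 1.1. Contributions

- We show that every update in (3) shrinks the span of the error by an explicit amount (Lemma 3.1). This one estimate both brings the iterates near the solution and keeps them there. It needs no differentiation of the update map and no limit points of the iterates.

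- We obtain the asymptotic and non-asymptotic parts of the Choudhary–Lyu theorem as two cases of one statement (Theorem 2.6). Their contraction factor $1-\rho^2$ improves to $(1-\rho)^2$.

- We bound the waiting time in the asymptotic part, which their theorem leaves unspecified. For $C^2$ divergences and zero initialization, the bound is independent of the dimensions.

### 1.2. Related works

#### 1.2.1. Sinkhorn algorithm for general divergences

Convergence of generalized Sinkhorn iterations was studied by Di Marino & Gerolin (2020) and Terjék & González-Sánchez (2022). The works closest to ours are Lyu & Mukherjee (2024), for uniform weights, and Choudhary & Lyu (2025). The proof in the latter has three components.

- **(a)** The updates are non-expanding in $L^\infty$. This is shown by computing their Jacobians with the implicit function theorem and integrating along segments.
- **(b)** The iterates converge. This is imported from a general theorem on block coordinate methods (Bertsekas, 1999, Prop. 2.7.1).
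- **(c)** The dual gap contracts near the solution. Following Carlier (2022), the iterates are recentered, and a sufficient-decrease estimate is combined with a bound on the gap in terms of the step length.

Shortcuts for (a) and (c) are known. Non-expansion follows from order preservation, as explained by Peyré (2025, Sec. 9.2), who notes that order properties alone give no strict contraction factor. For (c), there is the direct analysis of alternating minimization by Both (2019, Thm. 4.1). Neither shortcut supplies (b), which needs care when $\psi'$ blows up at a finite point. Lemma 3.1 proves (a) and (b), in the forms needed, with little more work than (a) alone.

#### 1.2.2. Origins of the two estimates

Lemma 3.1 is a nonlinear version of the classical Markov–Doeblin argument that averaging with a positive stochastic matrix shrinks the span (Seneta, 2006). For $f(x)=x\log x$, span contraction is contraction in Hilbert's metric (Franklin & Lorenz, 1989), and Doeblin–Dobrushin estimates appear in Akyildiz et al. (2025) and Debouchage et al. (2026). We scale a large error down into a region of known curvature. A similar localization is used by González-Sanz et al. (2026) to prove a Polyak–Łojasiewicz inequality for quadratically regularized transport.

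Lemma 3.2 is Both's argument specialized to direct sums, and the improved factor is due to that argument. We prove it in full, with a competitor chosen to stay where the curvature bounds hold.

## 2. Statements of results

Let $f:\mathbb R\to\mathbb R\cup\{\infty\}$ be convex, and let $(A,B)$ be the interior of its domain. We work throughout under the hypotheses of Choudhary & Lyu (2025).

**Assumption 2.1.** On $(A,B)$, the second derivative $f''$ exists and is positive. If $A$ is finite, then $f'(x)\to-\infty$ as $x\searrow A$. If $B$ is finite, then $f'(x)\to\infty$ as $x\nearrow B$.

**Assumption 2.2.** We have $W_{ij}=C_{ij}u_iv_j$ with all $C_{ij},u_i,v_j>0$. The set $\mathcal T_{\mathbf W}(\mathbf r,\mathbf c)\cap(A,B)^{m\times n}$ is non-empty.

Let $C_{\min}$ and $C_{\max}$ be the extreme values of the $C_{ij}$, and put $\kappa:=C_{\max}/C_{\min}$. For matrices $\mathbf x,\mathbf y$ and a vector $\mathbf a$, write

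$$
\langle\mathbf x,\mathbf y\rangle:=\sum_{i,j}u_iv_jx_{ij}y_{ij},\qquad \|\mathbf x\|^2:=\langle\mathbf x,\mathbf x\rangle,\qquad \operatorname{span}(\mathbf a):=\max\mathbf a-\min\mathbf a .
$$

The norm $\|\cdot\|_\infty$ is the largest absolute value of an entry.

### 2.1. Potentials and the Kantorovich dual

Put $\phi:=f'$ and $\Theta:=(\phi(A),\phi(B))$, with the endpoints understood as limits. On $\Theta$ we have $\psi'=\phi^{-1}$ and $\psi''=1/(f''\circ\psi')>0$. Call $(\boldsymbol\alpha,\boldsymbol\beta)$ *admissible* if all entries of $\boldsymbol\alpha\oplus\boldsymbol\beta$ lie in $\Theta$. Equations (2) and (3) refer to admissible pairs. The dual objective is

$$
g^{\mathbf r,\mathbf c}(\boldsymbol\alpha,\boldsymbol\beta):=\sum_ir_i\boldsymbol\alpha(i)+\sum_jc_j\boldsymbol\beta(j)-\sum_{i,j}W_{ij}\,\psi(\boldsymbol\alpha(i)+\boldsymbol\beta(j)). \tag{4}
$$

**Lemma 2.3** (Well-posedness).

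**(i)** *A potential exists. For every potential, $\psi'(\boldsymbol\alpha\oplus\boldsymbol\beta)$ is the unique solution of (1).*

**(ii)** *If $\boldsymbol\alpha_0$ belongs to an admissible pair, then every equation in (3) has a unique solution.*

The condition in (ii) is necessary for the first update to make sense, and it holds for $\boldsymbol\alpha_0=\mathbf 0$. This standard lemma only ensures that the objects in the theorems exist. It is proved in Appendix A.

### 2.2. Convergence of generalized Sinkhorn algorithm

**Definition 2.4** (Tame margins). For $\delta>0$, set $A_\delta:=\max(A+\delta,-1/\delta)$ and $B_\delta:=\min(B-\delta,1/\delta)$. The margin is *$\delta$-tame* if all entries of $\mathbf Z^{\mathbf r,\mathbf c}$ lie in $[A_\delta,B_\delta]$.

Fix a potential $(\boldsymbol\alpha^*,\boldsymbol\beta^*)$ and a sequence of iterates (3). Put

$$
\boldsymbol\theta^*:=\boldsymbol\alpha^*\oplus\boldsymbol\beta^*,\qquad
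D_0:=\operatorname{span}(\boldsymbol\alpha_0-\boldsymbol\alpha^*),\qquad
\Delta_k:=g^{\mathbf r,\mathbf c}(\boldsymbol\alpha^*,\boldsymbol\beta^*)-g^{\mathbf r,\mathbf c}(\boldsymbol\alpha_k,\boldsymbol\beta_k).
$$

For $\varepsilon>0$ with $A_\varepsilon<B_\varepsilon$, let $\sigma_-(\varepsilon)^2$ and $\sigma_+(\varepsilon)^2$ be the infimum and supremum of $\psi''$ on $(\phi(A_\varepsilon),\phi(B_\varepsilon))$. Set

$$
\mu:=C_{\min}\sigma_-(\varepsilon)^2,\qquad L:=C_{\max}\sigma_+(\varepsilon)^2,\qquad \rho:=\mu/L\in[0,1].
$$

If $f''$ is continuous, then $\rho>0$. We do not assume this continuity.

**Theorem 2.5** (Linear convergence; Choudhary & Lyu, 2025, Thm. 2.6). *Consider the estimate*

$$
\frac{C_{\min}\sigma_-(\varepsilon)^2}{2}\,\|\boldsymbol\alpha_k\oplus\boldsymbol\beta_k-\boldsymbol\theta^*\|^2\le\Delta_k\le\Big(1-\kappa^{-2}\frac{\sigma_-(\varepsilon)^4}{\sigma_+(\varepsilon)^4}\Big)^{k-k_0}\Delta_{k_0}\qquad\forall k\ge k_0. \tag{5}
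$$

**(i)** *If the margin is $\delta$-tame, then (5) holds with $\varepsilon=\delta/2$ for some integer $k_0$.*

**(ii)** *If $\phi(A_\varepsilon)+D_0\le\boldsymbol\theta^*\le\phi(B_\varepsilon)-D_0$ entrywise, then (5) holds with $k_0=1$.*

### 2.3. A priori bound on the waiting time

Both parts follow from the next statement.

**Theorem 2.6** (Linear convergence with explicit waiting time). *Suppose that $\varepsilon,\tau>0$ satisfy*

$$
\phi(A_\varepsilon)+\tau\le\boldsymbol\theta^*\le\phi(B_\varepsilon)-\tau. \tag{6}
$$

*Then there is an integer $k_0\ge1$ such that*

$$
\frac\mu2\,\|\boldsymbol\alpha_k\oplus\boldsymbol\beta_k-\boldsymbol\theta^*\|^2\le\Delta_k\le(1-\rho)^{2(k-k_0)}\Delta_{k_0}\qquad\forall k\ge k_0. \tag{7}
$$

*If $D_0\le\tau$, one can take $k_0=1$. If $D_0>\tau$ and $\rho>0$, one can take $k_0=1+\lceil (D_0-\tau)/(2\rho\tau)\rceil$.*

For a $\delta$-tame margin, $\phi(A_\delta)\le\boldsymbol\theta^*\le\phi(B_\delta)$. Hence (6) holds with

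$$
\varepsilon=\delta/2,\qquad \tau=\min\{\phi(A_\delta)-\phi(A_{\delta/2}),\ \phi(B_{\delta/2})-\phi(B_\delta)\}>0. \tag{8}
$$

If also $\boldsymbol\alpha_0=\mathbf 0$, then $D_0\le\phi(B_\delta)-\phi(A_\delta)$. For continuous $f''$, both the rate and the waiting time then depend only on $f$, $\delta$ and $\kappa$.

## 3. Analysis

Assume (6). We measure everything from the solution. For $t\in\Theta-\theta^*_{ij}$, define

$$
h_{ij}(t):=C_{ij}\big[\psi(\theta^*_{ij}+t)-\psi(\theta^*_{ij})-t\,\psi'(\theta^*_{ij})\big],\qquad H(\mathbf x):=\sum_{i,j}u_iv_j\,h_{ij}(x_{ij}).
$$

Each $h_{ij}'$ is strictly increasing, and by (6),

$$
h_{ij}(0)=h_{ij}'(0)=0,\qquad \mu\le h_{ij}''\le L\ \text{ on }(-\tau,\tau). \tag{9}
$$

Let $\mathbf a_k:=\boldsymbol\alpha_k-\boldsymbol\alpha^*$ and $\mathbf b_k:=\boldsymbol\beta_k-\boldsymbol\beta^*$. Substituting $r_i=\sum_jW_{ij}\psi'(\theta^*_{ij})$ and $c_j=\sum_iW_{ij}\psi'(\theta^*_{ij})$ into (4) gives

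$$
\Delta_k=H(\mathbf a_k\oplus\mathbf b_k).
$$

Call a matrix $\mathbf x$ *column-balanced* if $\sum_iu_ih_{ij}'(x_{ij})=0$ for all $j$, and *row-balanced* if $\sum_jv_jh_{ij}'(x_{ij})=0$ for all $i$. After the same substitution, (3) says that

$$
\mathbf a_{k-1}\oplus\mathbf b_k\ \text{ is column-balanced},\qquad \mathbf a_k\oplus\mathbf b_k\ \text{ is row-balanced}.
$$

Both lemmas below also hold with rows and columns exchanged.

### 3.1. Contraction of the span

Let $\mu_0$ and $L_0$ be the infimum and supremum of $h_{ij}'(t)/t$ over all $i,j$ and $0<|t|\le\tau$. These quotients extend to positive continuous functions on $[-\tau,\tau]$, so $\rho_0:=\mu_0/L_0>0$. By (9), $\rho_0\ge\rho$. (These constants serve only to cover the case $\rho=0$. Otherwise one may use $\mu,L,\rho$ in their place.) We have

$$
h_{ij}'(s-t)\le\max\{L_0(s-t),\,\mu_0(s-t)\}\le L_0s-\mu_0t\qquad\text{for }s,t\in[0,\tau]. \tag{10}
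$$

**Lemma 3.1** (Span contraction). *Let $\mathbf x=\mathbf a\oplus\mathbf b$ be column-balanced, and put $D=\operatorname{span}(\mathbf a)$. Then*

$$
\|\mathbf x\|_\infty\le D\qquad\text{and}\qquad\operatorname{span}(\mathbf b)\le D-\rho_0\min(D,\tau).
$$

**Proof.** Choose $\lambda\in(0,1]$ with $\lambda D=\min(D,\tau)$, and put $d_i:=\lambda(\max\mathbf a-a_i)\in[0,\tau]$. Let bars denote $\mathbf u$-weighted means, and consider the test vector $z_i:=\rho_0\bar d-d_i$.

Fix $j$. By (10), $h_{ij}'(z_i)\le\mu_0(\bar d-d_i)$, so

$$
\sum_iu_ih_{ij}'(z_i)\le0=\sum_iu_ih_{ij}'(x_{ij}).
$$

Since each $h'_{ij}$ is strictly increasing, $x_{ij}\ge z_i$ for some $i$. For this $i$,

$$
\max\mathbf a+b_j\ \ge\ x_{ij}+d_i\ \ge\ \rho_0\bar d=\rho_0\lambda(\max\mathbf a-\bar a).
$$

The same argument applies to $-\mathbf a$, $-\mathbf b$ and the functions $h_{ij}(-t)$, which have the same $\mu_0$ and $L_0$. Together, the two bounds read

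$$
\min\mathbf a+\rho_0\lambda(\bar a-\min\mathbf a)\ \le\ -b_j\ \le\ \max\mathbf a-\rho_0\lambda(\max\mathbf a-\bar a).
$$

Thus all the $-b_j$ lie in one subinterval of $[\min\mathbf a,\max\mathbf a]$ of length $D-\rho_0\lambda D$. Both claims follow. $\square$

The slope bounds were applied only to the test vector. The entries of $\boldsymbol\theta^*+\mathbf x$ may therefore be arbitrarily close to the ends of $\Theta$.

### 3.2. Contraction of the dual gap

An exact update does at least as well as moving $\mathbf b$ a fraction $\rho$ of the way to its mean.

**Lemma 3.2** (Gap contraction). *Let $\mathbf x=\mathbf a\oplus\mathbf b$ be row-balanced with $\|\mathbf x\|_\infty\le\tau$, and let $\mathbf x'=\mathbf a\oplus\mathbf b'$ be column-balanced. Then $H(\mathbf x')\le(1-\rho)H(\mathbf x)$.*

**Proof.** The vector $\mathbf b'$ is a critical point, hence a minimizer, of the convex function $H(\mathbf a\oplus\cdot)$. This settles the case $\rho=0$, so assume $\rho>0$.

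Subtract from each row of $\mathbf x$ its $\mathbf v$-weighted mean. The result is $y_{ij}=b_j-\bar b$, where $\bar b$ is the $\mathbf v$-weighted mean of $\mathbf b$. A variance is at most a second moment, so $\|\mathbf y\|\le\|\mathbf x\|$. Put $G_{ij}:=h_{ij}'(x_{ij})$. Since $\mathbf x-\mathbf y$ is constant along rows, row balance gives $\langle\mathbf G,\mathbf y\rangle=\langle\mathbf G,\mathbf x\rangle$.

The matrix $\mathbf x-\rho\mathbf y$ has the form $\mathbf a\oplus\mathbf b''$. Its entries are convex combinations of entries of $\mathbf x$, so they lie in $[-\tau,\tau]$. Taylor's formula, (9) and $L\rho=\mu$ now give

$$
\begin{aligned}
H(\mathbf x')\le H(\mathbf x-\rho\mathbf y)
&\le H(\mathbf x)-\rho\langle\mathbf G,\mathbf y\rangle+\tfrac{L\rho^2}{2}\|\mathbf y\|^2\\
&\le(1-\rho)H(\mathbf x)+\rho\Big[H(\mathbf x)-\langle\mathbf G,\mathbf x\rangle+\tfrac\mu2\|\mathbf x\|^2\Big].
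\end{aligned}
$$

By Taylor's formula again, the bracket is at most $H(\mathbf 0)=0$. $\square$

### 3.3. Convergence of generalized Sinkhorn

**Proof of Theorem 2.6.** Let $D_0,D_1,D_2,\dots$ be the spans of $\mathbf a_0,\mathbf b_1,\mathbf a_1,\mathbf b_2,\dots$. Put $\mathbf x_{2k-1}:=\mathbf a_{k-1}\oplus\mathbf b_k$ and $\mathbf x_{2k}:=\mathbf a_k\oplus\mathbf b_k$ for $k\ge1$. By Lemma 3.1,

$$
\|\mathbf x_{\ell+1}\|_\infty\le D_\ell,\qquad D_{\ell+1}\le D_\ell-\rho_0\min(D_\ell,\tau)\qquad(\ell\ge0).
$$

So the spans never increase, and they drop by at least $\rho_0\tau$ per update while they exceed $\tau$. With

$$
N:=\Big\lceil\frac{\max(D_0-\tau,0)}{2\rho_0\tau}\Big\rceil,
$$

we get $\|\mathbf x_\ell\|_\infty\le\tau$ for all $\ell>2N$. For these $\ell$, (9) and Lemma 3.2 yield

$$
\tfrac\mu2\|\mathbf x_\ell\|^2\le H(\mathbf x_\ell),\qquad H(\mathbf x_{\ell+1})\le(1-\rho)H(\mathbf x_\ell).
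$$

Since $\Delta_k=H(\mathbf x_{2k})$, (7) holds for every $k_0\ge N+1$. This includes the stated values, because $\rho_0\ge\rho$. $\square$

**Proof of Theorem 2.5.** The factor in (5) equals $1-\rho^2\ge(1-\rho)^2$, so (7) implies (5). For (i), apply Theorem 2.6 with (8). For (ii), apply it with $\tau=D_0$ if $D_0>0$. If $D_0=0$, then $\boldsymbol\alpha_0$ is a translate of $\boldsymbol\alpha^*$, and uniqueness in (3) gives $\boldsymbol\alpha_k\oplus\boldsymbol\beta_k=\boldsymbol\theta^*$ for all $k\ge1$. $\square$

**Remark 3.3** (The waiting time must depend on $D_0$). Take $m=n=2$, $C_{ij}=u_i=v_j=1$, $f(x)=x\log x+(1-x)\log(1-x)$ and $\mathbf r=\mathbf c=(3/4,5/4)$. Then $\psi'(t)=e^t/(1+e^t)$, and the SSB has rows $(1/4,1/2)$ and $(1/2,3/4)$.

Since $0<\psi'<1$, the column equations force $\boldsymbol\alpha(2)+\boldsymbol\beta(1)<\log3$ and $\boldsymbol\alpha(1)+\boldsymbol\beta(2)>-\log3$. Hence $\boldsymbol\beta(2)-\boldsymbol\beta(1)>\boldsymbol\alpha(2)-\boldsymbol\alpha(1)-2\log3$, and symmetrically for row updates. Starting from $\boldsymbol\alpha_0=\boldsymbol\alpha^*+(0,D_0)$, we obtain

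$$
2\|\mathbf a_k\oplus\mathbf b_k\|\ge\operatorname{span}(\mathbf a_k)\ge D_0-4k\log3 .
$$

Also $|h_{ij}'|\le1$, so $\Delta_k\le2\|\mathbf a_k\oplus\mathbf b_k\|$. The first inequality in (5) thus requires $\|\mathbf a_k\oplus\mathbf b_k\|\le4/\mu$, and therefore $k_0\ge(D_0-8/\mu)/(4\log3)$. The linear dependence on $D_0$ in Theorem 2.6 cannot be improved in general.

## 4. Conclusion

Linear convergence of the generalized Sinkhorn algorithm follows from two comparisons. A test vector shows that the span of the error shrinks, and a competitor shows that the dual gap shrinks once the span is small. Both use the positivity of all weights. It would be interesting to find an equally short argument, with explicit constants, for weight matrices with zero entries.

## A. Postponed proof

**Proof of Lemma 2.3.** If $\phi(B)$ is finite, then $B=\infty$ by Assumption 2.1. In that case $\psi'(y)\to\infty$ as $y\nearrow\phi(B)$, and $\psi(y)=\infty$ for $y>\phi(B)$. The symmetric statements hold if $\phi(A)$ is finite. Fix $\mathbf X\in\mathcal T_{\mathbf W}(\mathbf r,\mathbf c)\cap(A,B)^{m\times n}$.

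**(i)** On the linear space of direct sums $\boldsymbol\theta=\boldsymbol\alpha\oplus\boldsymbol\beta$, we have

$$
-g^{\mathbf r,\mathbf c}(\boldsymbol\alpha,\boldsymbol\beta)=F(\boldsymbol\theta):=\sum_{i,j}W_{ij}\big(\psi(\theta_{ij})-X_{ij}\theta_{ij}\big).
$$

The function $F$ is convex and lower semicontinuous, and it is finite at a constant matrix $\boldsymbol\theta^\circ$ with value in $\Theta$. It is also coercive, since $\psi(y)-X_{ij}y\ge\eta|y|-\max_\pm f(X_{ij}\pm\eta)$ for small $\eta>0$. So $F$ has a minimizer $\boldsymbol\theta$, whose entries lie in the closure of $\Theta$.

For $0<t<1$, the matrix $\boldsymbol\theta^t:=(1-t)\boldsymbol\theta+t\boldsymbol\theta^\circ$ has entries in $\Theta$. Convexity and minimality give

$$
0\le\frac{d}{dt}F(\boldsymbol\theta^t)=\sum_{i,j}W_{ij}\big(\psi'(\theta^t_{ij})-X_{ij}\big)(\theta^\circ_{ij}-\theta_{ij}).
$$

As $t\searrow0$, a term tends to $-\infty$ if $\theta_{ij}$ is an endpoint of $\Theta$, and stays bounded otherwise. Hence every $\theta_{ij}$ lies in $\Theta$. The gradient of $g^{\mathbf r,\mathbf c}$ therefore vanishes at $(\boldsymbol\alpha,\boldsymbol\beta)$, which is (2).

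Now take any potential, and put $\mathbf Z=\psi'(\boldsymbol\alpha\oplus\boldsymbol\beta)$. For $\mathbf Y\ne\mathbf Z$ in $\mathcal T_{\mathbf W}(\mathbf r,\mathbf c)$, strict convexity gives

$$
\sum_{i,j}W_{ij}\big(f(Y_{ij})-f(Z_{ij})\big)>\sum_{i,j}W_{ij}\big(\boldsymbol\alpha(i)+\boldsymbol\beta(j)\big)(Y_{ij}-Z_{ij})=0 .
$$

So $\mathbf Z$ is the unique solution of (1).

**(ii)** Suppose $\boldsymbol\alpha$ belongs to an admissible pair. The numbers $\beta$ with $\boldsymbol\alpha(i)+\beta\in\Theta$ for all $i$ form a non-empty open interval. On it, the function

$$
\beta\mapsto\frac{\sum_iW_{ij}\,\psi'(\boldsymbol\alpha(i)+\beta)}{\sum_iW_{ij}}
$$

is continuous and strictly increasing. It tends to $B$ at the right end. Indeed, if $\phi(B)=\infty$, then every $\psi'(\boldsymbol\alpha(i)+\beta)$ tends to $B$. Otherwise one of them tends to $\infty=B$ while the others increase. Likewise the function tends to $A$ at the left end.

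The target $c_j/\sum_iW_{ij}$ is an average of entries of $\mathbf X$, so it lies in $(A,B)$ and is attained exactly once. The updated pair is admissible. Row updates are symmetric, and induction completes the proof. $\square$
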